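\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{maintheorem}[theorem]{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\STAB}{STAB}
\DeclareMathOperator{\conv}{conv}
\newcommand{\vertexcover}{\textsc{vertex cover}\xspace}
\newcommand{\independentset}{\textsc{independent set}\xspace}
\newcommand{\qvertexcover}{\textsc{$q$-Uniform-Vertex-Cover}\xspace}

\title{\bfseries Vertex Cover Is Solvable in Time Polynomial\\ in the Number of Facets}
\author{Claude}
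\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bazzi, Fiorini, Pokutta and Svensson observed that, unless P $=$ NP, a small linear program (LP) that may depend arbitrarily on the input graph can approximate the independent set problem better than any polynomial-time algorithm. We ask whether a small \emph{exact} LP can outperform algorithms in the same way.

For LPs in the vertex variables we prove that it cannot. A single deterministic algorithm solves weighted vertex cover and independent set on every graph $G$, in time polynomial in the input length and the number of facets of the stable set polytope of $G$. It is told nothing about these facets. Facets that are valid for a given tractable relaxation, such as the theta body, need not be counted. The result extends to a constant number of extra variables and, in quasi-polynomial time, to extended formulations built by recursion along unknown cuts.

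The corresponding statement is false for knapsack problems with two constraints, unless P $=$ NP. We also show that it is NP-hard to tell whether a stable set polytope has extension complexity $O(n)$ or at least $\exp(n^{1-\varepsilon})$.
\end{abstract}

{\small \textbf{Keywords:} Cutting planes, Extended formulations, Independent set, Linear programming, Vertex cover.}

\section{Introduction}

In this paper we show that the existence of a small linear description of \vertexcover on a graph is enough to solve the problem on that graph efficiently. The input is a graph $G=(V,E)$ on $n$ vertices with weights $w \in \Q_+^V$, and the task is to find a lightest set of vertices that meets all edges. Equivalently, one looks for a heaviest independent set, that is, one solves
\begin{equation}\label{eq:stab}
\max\,\{\, w\cdot x \mid x \in \STAB(G) \,\},
\end{equation}
where the \emph{stable set polytope} $\STAB(G)$ is the convex hull of the characteristic vectors of independent sets. The vertex cover polytope is its image under $x \mapsto \mathbf 1-x$.

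The polyhedral method solves \eqref{eq:stab} on a class of graphs in two steps. One first identifies the facets, and then writes them down or separates over them. Suppose that we only know that the facets are few. Neither step is then available. We cannot even test a candidate inequality, because deciding its validity is again an instance of \eqref{eq:stab}. Nor does it follow that there are small circuits, since each graph has its own LP and there are exponentially many graphs of each order.

This distinction matters in the \emph{non-uniform} model of Bazzi, Fiorini, Pokutta and Svensson~\cite{BFPS}, in which the LP is an arbitrary function of $G$. Besides proving their lower bound for \vertexcover, they used an idea of Feige and Jozeph~\cite{FJ} to give every graph a size-$O(n)$ LP that approximates \independentset within a factor $O(\sqrt n)$. In contrast, a factor $n^{1-\varepsilon}$ is NP-hard to achieve~\cite{Zuckerman}. They pointed to this as apparently the first small extended formulation that does better than polynomial-time algorithms. Their example raises a basic question about the model: can \vertexcover be NP-hard on a class of graphs each of which has a small exact LP?

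\subsection*{Contribution}

Unless P $=$ NP, the answer is no for LPs in the vertex variables, and it remains no when the LP is added on top of a strong relaxation. A \emph{base relaxation} for $G$ is a compact convex set $K$ with $\STAB(G) \subseteq K \subseteq [0,1]^V$, given by a weak separation oracle. Polynomial-time oracles exist for the cube, the odd cycle relaxation, the theta body~\cite{GLS}, and every fixed level of the Lov\'asz--Schrijver hierarchies~\cite{LS}. We write $f_K(G)$ for the number of facet-defining inequalities of $\STAB(G)$ that are not valid for $K$.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given a graph $G$, weights $w$ and a base relaxation $K$, finds a minimum weight vertex cover and a maximum weight independent set in oracle time polynomial in the input length and $f_K(G)$. In particular, both problems can be solved in time polynomial in the input length and the number of facets of $\STAB(G)$.
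\end{theorem}

The algorithm is correct on all graphs, and it needs no bound on $f_K(G)$. Thus, if polynomially many valid inequalities make a tractable relaxation exact on a class of graphs, then \vertexcover is in P on that class. Nothing is assumed about the form of these inequalities or about how to find them.

We then allow extra variables. An LP with $s$ inequalities and $d$ extra variables gives running time polynomial in the input length and $s^{d+1}$ (Corollary~\ref{cor:extra}). For many extra variables we consider \emph{cut formulations} (Definition~\ref{def:cut}). They are built recursively by products and disjunctions along cuts of the graph, and their pieces are arbitrary LPs in the vertex variables, intersected with $K$.

\begin{theorem}\label{thm:cut}
There is a deterministic algorithm that, given $G$, $w$ and $K$, solves both problems in oracle time $n^{O(\log 2s)}$ times a polynomial in the input length. Here $s$ is the least cost of a cut formulation of $G$ over $K$. The formulation is not part of the input.
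\end{theorem}

Theorem~\ref{thm:main} is not a general fact about packing problems. Moreover, one cannot hope to extend it to all formulations by first computing a nearly smallest one.

\begin{theorem}\label{thm:neg}\leavevmode
\begin{enumerate}[(i)]
\item Unless $\mathrm{P}=\mathrm{NP}$, the 0/1 knapsack problem with two constraints cannot be solved in time polynomial in the input length and the number of facets of its integer hull. Unless $\mathrm{NP}=\mathrm{RP}$, it has no polynomial-time algorithm even under the promise that the integer hull has at most $3n$ facets, where $n$ is the number of items.
\item For every $\varepsilon>0$, it is NP-hard to distinguish $n$-vertex graphs whose stable set polytope has a linear extended formulation of size $O(n)$ from those for which every linear or semidefinite extended formulation has size at least $\exp(n^{1-\varepsilon})$.
\end{enumerate}
\end{theorem}

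We do not settle whether an \emph{arbitrary} polynomial-size extended formulation of $\STAB(G)$ implies an efficient algorithm. See Section~\ref{sec:discussion}.

\subsection*{Related work}

The equivalence of separation and optimization~\cite{GLS} turns a linear description into an algorithm, provided that the description can be separated efficiently. Karp and Papadimitriou~\cite{KP} showed that an NP-hard problem has no description whose inequalities can be recognized in NP, unless NP $=$ coNP. Both results assume computational access to the description. Rothvo\ss~\cite{Rothvoss} relates compact formulations with unrestricted coefficients to P/poly, for families with one polytope per input length.

The closest analogue of Theorem~\ref{thm:main} that we know concerns vertices instead of facets. Tsukiyama, Ide, Ariyoshi and Shirakawa~\cite{TIAS} list the maximal independent sets of a graph in time polynomial in $n$ and their number. Lawler, Lenstra and Rinnooy Kan~\cite{LLR} showed that this is impossible for general independence systems, unless P $=$ NP. Theorems~\ref{thm:main} and~\ref{thm:neg}(i) establish the same contrast for facets.

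Our algorithm combines several known ideas. Keeping one outer approximation for each stage of a recursion is the scheme of nested Benders decomposition~\cite{Birge}. Branching on one variable at a time to obtain the integer hull underlies lift-and-project~\cite{BCC}. Generating facets from an optimization oracle goes back to~\cite{GLS} and is used for local cuts~\cite{ABCC,BLO}. Learning a downward self-reducible function level by level is an idea of Impagliazzo and Wigderson~\cite{IW}. What we add is a way to schedule these steps so that only true facets are stored, and so that no stage ever has to be described completely. The search procedure in Theorem~\ref{thm:cut} adapts the decision tree algorithm of Ehrenfeucht and Haussler~\cite{EH}.

On the side of lower bounds, G\"o\"os, Jain and Watson~\cite{GJW} constructed stable set polytopes of extension complexity $2^{\Omega(n/\log n)}$. Pelleriti and Pokutta~\cite{PP} recently obtained $2^{\Omega(n)}$, also for semidefinite formulations. Theorem~\ref{thm:neg}(ii) combines their graphs with a nearly bipartite version of Bienstock's reduction for odd induced paths~\cite{Bienstock}.

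\subsection*{Outline}

Let $P_j$ be the stable set polytope of the first $j$ vertices. It is a face of $\STAB(G)$, so it has few facets. It is also the convex hull of two translated faces of $P_{j-1}$. We maintain a relaxation of each $P_j$ and follow a single path of the branching tree, guided by these relaxations. Either we reach a provably optimal solution, or we find a level $j$ whose relaxation is too weak.

In the second case we search for a missing facet of $P_j$. The search makes many optimization calls at level $j-1$, and answering all of them recursively could take exponential time. Instead we follow a single path for each call. As soon as one call fails, we abandon the search and turn to the lower level that caused the failure. The level can drop at most $n$ times, so some search is completed, and it yields a new facet.

Section~\ref{sec:towers} carries this out for abstract towers of polytopes. Sections~\ref{sec:vc} and~\ref{sec:cut} prove Theorems~\ref{thm:main} and~\ref{thm:cut}. Section~\ref{sec:hyper} treats hypergraphs, and Section~\ref{sec:neg} contains the negative results.

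\section{Preliminaries}

We write $[j]=\{1,\dots,j\}$, $N(v)$ for the neighborhood of $v$, and $N[v]=N(v)\cup\{v\}$. Inequalities that differ by a positive factor are identified.

\subsection{Facets of stable set polytopes}

The polytope $\STAB(G)$ is full-dimensional and down-closed. Hence each of its facets is defined by $x_v\geq0$, or by $a\cdot x\leq1$ with $a\geq0$. For $U\subseteq V$, let $f_K(U)$ be the number of facet-defining inequalities of $\STAB(G[U])$ that are violated by some point of $K$. Thus $f_K(V)=f_K(G)$.

\begin{lemma}\label{lem:mono}
If $U'\subseteq U$ then $f_K(U')\leq f_K(U)$.
\end{lemma}
\begin{proof}
We obtain $\STAB(G[U'])$ from $\STAB(G[U])$ by setting the variables outside $U'$ to zero. So each facet $a'\cdot x\leq1$ of the former is the restriction of a facet $a\cdot x\leq1$ of the latter, and different $a'$ require different $a$. For $x\in K$ we have $a\cdot x\geq a'\cdot x$, because $a,x\geq0$. Hence a point of $K$ that violates the first inequality also violates the second. The nonnegativity constraints hold on $K$.
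\end{proof}

\subsection{Algorithmic tools}

We use two standard consequences of the ellipsoid method, and the rounding theorem of Frank and Tardos. All three algorithms are deterministic.

\begin{theorem}[{\cite[Chapters 4 and 6]{GLS}}]\label{thm:gls}\leavevmode
\begin{enumerate}[(a)]
\item Let $R\subseteq[0,1]^d$ be the intersection of a convex body given by a weak separation oracle with a list of rational halfspaces. Suppose that we know a ball contained in $R$. Given $w\in\Z^d$ and a rational $\eta>0$, one can compute in oracle-polynomial time a rational point $x$ at $\ell_\infty$-distance at most $\eta$ from $R$ with $w\cdot x\geq\max_{y\in R}w\cdot y-\eta$.
\item Let $A\subseteq\R^d$ be a nonempty polytope that is defined by inequalities of encoding length at most $\ell$ and given by an exact separation oracle. Given $c\in\Q^d$, one can compute a vertex of $A$ that maximizes $c\cdot a$, in oracle time polynomial in $d$, $\ell$ and the encoding length of $c$.
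\end{enumerate}
\end{theorem}

By the equivalence of weak separation and weak optimization~\cite[Chapter 4]{GLS}, an oracle for a base relaxation also gives weak separation oracles for its coordinate projections.

\begin{theorem}[\cite{FT}]\label{thm:ft}
Given $w\in\Q^d$, one can compute in polynomial time a vector $\bar w\in\Z^d$ with $\|\bar w\|_1\leq2^{O(d^3)}$ such that $w\cdot z$ and $\bar w\cdot z$ have the same sign for every $z\in\{-1,0,1\}^d$.
\end{theorem}

In particular, $w$ and $\bar w$ have the same maximizers on every subset of $\{0,1\}^d$.

\section{Optimization over Towers of Polytopes}\label{sec:towers}

\subsection{Towers}

\begin{definition}
A \emph{tower} of height $m$ and width $d$ is a sequence of sets $X_j\subseteq\{0,1\}^{d_j}$, $j=0,\dots,m$, each containing the zero vector, where $d_0=0$ and $1\leq d_j\leq d$ for $j\geq1$. It is specified by the following data for each $j\geq1$.
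\begin{enumerate}[(i)]
\item A list of $d_j+1$ affinely independent points of $X_j$.
\item Two \emph{branches} $(Z_b,\phi_b)$, $b\in\{0,1\}$, such that
\[
X_j=\bigcup_{b\in\{0,1\}}\{\phi_b(x)\mid x\in X_{j-1},\ x_i=0\text{ for all }i\in Z_b\}.
\]
Here $Z_b\subseteq[d_{j-1}]$, and each coordinate of $\phi_b(x)$ is the constant $0$, the constant $1$, or a specified coordinate of $x$.
\end{enumerate}
We put $P_j=\conv X_j$ and $h_j(w)=\max_{x\in X_j}w\cdot x$.
\end{definition}

The rest of this section proves the following theorem.

\begin{theorem}\label{thm:tower}
Suppose that we are given a tower, and weak separation oracles for convex bodies $K_j$ with $P_j\subseteq K_j\subseteq[0,1]^{d_j}$, $j\in[m]$. Let $f_j$ be the number of facet-defining inequalities of $P_j$ that are not valid for $K_j$. Then any rational linear function $w$ can be maximized over $X_m$ in oracle time polynomial in $m$, $d$, $\sum_jf_j$ and the encoding length of $w$. The numbers $f_j$ need not be known.
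\end{theorem}

\paragraph{The recursion.}
Let $w\in\Z^{d_j}$ and let $b$ be a branch at level $j$. Write $w\cdot\phi_b(x)=c^b(w)+g\cdot x$. Then $c^b(w)$ and $g$ are integral, and $\|g\|_1\leq\|w\|_1$. Obtain $w^b$ from $g$ by replacing each entry indexed by $Z_b$ with $-\|g\|_1-1$.

A point of $X_{j-1}$ that does not vanish on $Z_b$ has negative value under $w^b$, whereas $0\in X_{j-1}$. So every maximizer $x$ of $w^b$ over $X_{j-1}$ vanishes on $Z_b$, and therefore
\begin{equation}\label{eq:lift}
\phi_b(x)\in X_j\qquad\text{and}\qquad w\cdot\phi_b(x)=c^b(w)+h_{j-1}(w^b).
\end{equation}
Since $g$ and $w^b$ agree on all points that vanish on $Z_b$, we also have
\begin{equation}\label{eq:rec}
h_j(w)=\max_{b\in\{0,1\}}\bigl(c^b(w)+h_{j-1}(w^b)\bigr).
\end{equation}
Finally, $\|w^b\|_1+1\leq(d+1)(\|w\|_1+1)$. Fix an integer $W=2^{O(d^3)}(d+1)^m$ that bounds the $\ell_1$-norm of every vector obtained from an output of Theorem~\ref{thm:ft} by at most $m$ steps $w\mapsto w^b$.

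\paragraph{The polars.}
Let $o_j$ be the average of the given $d_j+1$ points of $X_j$. It lies in the interior of $P_j$. Hence
\[
A_j=\{a\in\R^{d_j}\mid a\cdot(x-o_j)\leq1\text{ for all }x\in X_j\}
\]
is a polytope, and $a$ is a vertex of $A_j$ exactly when $a\cdot(x-o_j)\leq1$ defines a facet of $P_j$.

After multiplication by $d_j+1$, the inequalities defining $A_j$ have integer coefficients of absolute value at most $d+1$. By Cramer's rule, the vertices of $A_j$ have polynomial encoding length and $\ell_1$-norm at most $B:=d\cdot d!\,(d+1)^d$. In particular, $P_j$ contains the ball of radius $1/B$ around $o_j$. We set
\[
\tau=\frac1{2m},\qquad\eta=\frac{\tau}{4BW}.
\]

\paragraph{The state of the algorithm.}
For each $j\in[m]$ we keep a list $L_j$ of facet-defining inequalities of $P_j$, initially empty. Let $R_j$ be the set of points of $K_j$ that satisfy $L_j$. Then $P_j\subseteq R_j$ at all times. For an integer vector $w$, let $x_j(w)$ be the point computed by Theorem~\ref{thm:gls}(a) for $R_j$, $w$ and $\eta$. Put $u_j(w)=w\cdot x_j(w)$, and $u_0=0$. Then
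\begin{equation}\label{eq:sound}
u_j(w)\geq h_j(w)-\eta.
\end{equation}

\begin{definition}
A \emph{defect at level $j\geq1$} is a vector $w\in\Z^{d_j}$ with $\|w\|_1\leq W$ and $u_j(w)\geq h_j(w)+\tau/2$.
\end{definition}

In the next two lemmas the lists are fixed. Polynomial time means oracle time polynomial in $m$, $d$, $\sum_j|L_j|$ and the encoding length of the argument. The encoding length of a defect is bounded by a fixed polynomial in $m$ and $d$, so numbers do not grow when one defect leads to another.

\subsection{Following a single path}

\begin{lemma}\label{lem:dive}
Given $j\geq0$ and $w\in\Q^{d_j}$, one can find in polynomial time either a maximizer of $w$ over $X_j$, or a defect at a level at most $j$.
\end{lemma}
\begin{proof}
The case $j=0$ is trivial. Otherwise let $w_{(j)}$ be the rounding of $w$ given by Theorem~\ref{thm:ft}. For $i=j,j-1,\dots,1$, choose the branch $b_i$ that maximizes $c^b(w_{(i)})+u_{i-1}(w_{(i)}^b)$. Set $\gamma_i=c^{b_i}(w_{(i)})$ and $w_{(i-1)}=w_{(i)}^{b_i}$, and test whether
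\begin{equation}\label{eq:test}
u_i(w_{(i)})\leq\gamma_i+u_{i-1}(w_{(i-1)})+\tau.
\end{equation}

Suppose that a test fails. By \eqref{eq:rec}, \eqref{eq:sound} and the choice of $b_i$, the right-hand side of \eqref{eq:test} is at least $h_i(w_{(i)})-\eta+\tau$. As $\eta\leq\tau/2$, the vector $w_{(i)}$ is a defect at level $i$, and we return it.

Suppose that all tests succeed. Let $y_0$ be the only point of $X_0$, and let $y_i=\phi_{b_i}(y_{i-1})$. We prove by induction that $y_i\in X_i$ and
\[
w_{(i)}\cdot y_i=\gamma_1+\dots+\gamma_i=h_i(w_{(i)}).
\]
If this holds for $i-1$, then \eqref{eq:lift} gives $y_i\in X_i$ and the first equality. Summing \eqref{eq:test} over the levels $1,\dots,i$ and using \eqref{eq:sound}, we get
\[
w_{(i)}\cdot y_i\geq u_i(w_{(i)})-i\tau\geq h_i(w_{(i)})-\eta-\tfrac12>h_i(w_{(i)})-1.
\]
Both $w_{(i)}\cdot y_i$ and $h_i(w_{(i)})$ are integers, so $y_i$ is a maximizer. We return $y_j$, which also maximizes~$w$.
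\end{proof}

\subsection{From defects to facets}

\begin{lemma}\label{lem:facet}
Given a defect at level $j$, one can find in polynomial time either a defect at a level less than $j$, or a facet-defining inequality of $P_j$ that is violated by some point of $R_j$.
\end{lemma}
\begin{proof}
Let $w$ be the defect and let $x=x_j(w)$. We run the algorithm of Theorem~\ref{thm:gls}(b) to maximize $a\cdot(x-o_j)$ over $a\in A_j$.

To answer a separation query $a$, it suffices to find a maximizer $y$ of $a$ over $X_j$. Indeed, if $a\cdot(y-o_j)\leq1$ then $a\in A_j$, and otherwise $y$ gives a violated inequality. We scale $a$ by a positive factor to an integer vector $\hat a$, and apply Lemma~\ref{lem:dive} at level $j-1$ to $\hat a^0$ and to $\hat a^1$. If both calls return maximizers, then \eqref{eq:lift} and \eqref{eq:rec} give $y$. If one of them returns a defect, we stop the whole computation and return that defect. Its level is less than $j$. All answers given before stopping are correct, so the running time is polynomial in either case.

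It remains to consider a run that is completed, with optimal vertex $a$. Then $a$ defines a facet of $P_j$. A defect is nonzero and $o_j$ is an interior point, so
\[
0<D:=h_j(w)-w\cdot o_j\leq\|w\|_1\leq W.
\]
The point $w/D$ belongs to $A_j$. Hence
\[
a\cdot(x-o_j)\geq\frac{u_j(w)-w\cdot o_j}{D}\geq1+\frac{\tau}{2W}.
\]
There is a point $z\in R_j$ with $\|z-x\|_\infty\leq\eta$, and it satisfies
\[
a\cdot(z-o_j)\geq1+\frac{\tau}{2W}-B\eta>1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tower}]
The algorithm works in rounds. A round starts by applying Lemma~\ref{lem:dive} to $w$ at level $m$. If this gives a maximizer, we output it. Otherwise we have a defect, and we apply Lemma~\ref{lem:facet} repeatedly, always to the most recent defect. The level decreases each time. So after at most $m$ applications we obtain a facet-defining inequality of some $P_j$ that is violated by a point of $R_j$. We add it to $L_j$ and start a new round.

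The added inequality was not in $L_j$, and it is not valid for $K_j$. Thus $|L_j|\leq f_j$ throughout, and there are at most $1+\sum_jf_j$ rounds. Each round takes polynomial time.
\end{proof}

\section{The Algorithm for \vertexcover and \independentset}\label{sec:vc}

We can now prove Theorem~\ref{thm:main}. We state it for induced subgraphs, as needed in Section~\ref{sec:cut}.

\begin{maintheorem}\label{thm:mainU}
Given $G$, $w$, a base relaxation $K$ and a set $U\subseteq V$, one can find a maximum weight independent set of $G[U]$, and hence a minimum weight vertex cover of $G[U]$, in oracle time polynomial in the input length and $f_K(U)$.
\end{maintheorem}
\begin{proof}
Number the vertices so that $U=[m]$. Let $X_j\subseteq\{0,1\}^j$ consist of the characteristic vectors of the independent sets of $G[[j]]$. It contains $0$ and the unit vectors. An independent set either omits $j$, or contains $j$ and omits $N(j)$. So the sets $X_j$ form a tower with branches
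\[
\bigl(\emptyset,\ x\mapsto(x,0)\bigr)\qquad\text{and}\qquad\bigl(N(j)\cap[j-1],\ x\mapsto(x,1)\bigr).
\]
Let $K_j$ be the projection of $K$ onto the first $j$ coordinates. By Lemma~\ref{lem:mono}, $f_j=f_K([j])\leq f_K(U)$. Now apply Theorem~\ref{thm:tower}.
\end{proof}

\begin{corollary}\label{cor:extra}
Suppose that there exists a system $Ax+Cy\leq b$ of $s$ inequalities, with real coefficients and $d\geq0$ extra variables $y$, such that
\[
\STAB(G)=\{x\in K\mid Ax+Cy\leq b\text{ for some }y\in\R^d\}.
\]
Then the algorithm runs in oracle time polynomial in the input length and $s^{d+1}$.
\end{corollary}
\begin{proof}
The projection of the system is described by the inequalities $\lambda^{\mathsf T}Ax\leq\lambda^{\mathsf T}b$, where $\lambda$ ranges over the extreme rays of $\{\lambda\geq0\mid\lambda^{\mathsf T}C=0\}$. Such a ray is determined by its support, which has at most $d+1$ elements. So there are at most $s^{d+1}$ projected inequalities.

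Consider a facet of $\STAB(G)$ whose inequality is violated by a point $p\in K$, and let $z$ lie in the relative interior of this facet. For $0<t\leq1$, the point $z+t(p-z)$ lies in $K\setminus\STAB(G)$. Hence one of the projected inequalities is violated for arbitrarily small $t$. This inequality is valid for $\STAB(G)$ and tight at $z$, so it defines the facet. Therefore $f_K(G)\leq s^{d+1}$.
\end{proof}

\section{Formulations with Many Extra Variables}\label{sec:cut}

Let $(A,B)$ be a partition of $U\subseteq V$ into two nonempty sets. A pair $(X,Y)$ with $X\subseteq A$ and $Y\subseteq B$ is \emph{anticomplete} if no edge joins $X$ to $Y$. A \emph{cover} of the cut $(A,B)$ is a list of anticomplete pairs $(A_i,B_i)$ such that every anticomplete pair $(X,Y)$ satisfies $X\subseteq A_i$ and $Y\subseteq B_i$ for some $i$. For every cover,
\begin{equation}\label{eq:cut}
\STAB(G[U])=\conv\bigcup_i\STAB(G[A_i])\times\STAB(G[B_i]),
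\end{equation}
where missing coordinates are zero.

\begin{definition}\label{def:cut}
A \emph{cut formulation} of a nonempty set $U$ over $K$ is one of the following.
\begin{enumerate}[(i)]
\item A \emph{leaf}: the projection of $K$ onto $\R^U$, together with the $f_K(U)$ missing facet-defining inequalities. Its cost is $1+f_K(U)$.
\item A cover $(A_i,B_i)_i$ of a cut of $U$, together with cut formulations of all $A_i$ and $B_i$. Its cost is the sum of their costs.
\end{enumerate}
The empty set has cost $0$. Let $s(U)$ be the least cost of a cut formulation of $U$. A cut formulation of $G$ is one of $V$.
\end{definition}

Note that $s(U)\geq1$ if $U\neq\emptyset$. For $K=[0,1]^V$, applying Balas's union of polytopes~\cite{Balas} to \eqref{eq:cut} turns a cut formulation of cost $s$ into an extended formulation with $O(ns)$ inequalities. Branching on a vertex and splitting into components are special cases of (ii).

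\begin{lemma}\label{lem:halve}\leavevmode
\begin{enumerate}[(a)]
\item If $U'\subseteq U$ then $s(U')\leq s(U)$.
\item If $U\neq\emptyset$, $G[U]$ is connected and $s(U)<1+f_K(U)$, then $s(U\setminus N[v])\leq s(U)/2$ for some $v\in U$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $|U|$, the case $U=\emptyset$ being trivial. If $s(U)=1+f_K(U)$, then (a) follows from Lemma~\ref{lem:mono}. Otherwise fix an optimal cut $(A,B)$ and cover $(A_i,B_i)_i$, and put $s_i=s(A_i)+s(B_i)$.

Let $U'\subseteq U$. Let $I$ be a set of indices such that every anticomplete pair within $U'$ is contained in a pair indexed by $I$. We claim that $s(U')\leq\sum_{i\in I}s_i$. If $U'$ meets both $A$ and $B$, then the pairs $(A_i\cap U',B_i\cap U')$, $i\in I$, cover the induced cut of $U'$. The claim then follows from (a) for the smaller sets $A_i$ and $B_i$. Otherwise, say $U'\subseteq A$. Then $(U',\emptyset)$ is anticomplete, so $U'\subseteq A_i$ for some $i\in I$, and $s(U')\leq s(A_i)$ by induction. This proves the claim. Taking all indices gives (a).

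For (b), choose an edge between $A$ and $B$. No pair of the cover contains both of its endpoints. So for one endpoint $v$, the set $I$ of indices of the pairs containing $v$ satisfies $\sum_{i\in I}s_i\leq s(U)/2$. An anticomplete pair within $U\setminus N[v]$ stays anticomplete when $v$ is added, so it is contained in a pair indexed by $I$. Now apply the claim to $U'=U\setminus N[v]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Let $T(r)$ be the time bound of Theorem~\ref{thm:mainU} for $f_K(U)\leq2^r$. The following procedure $\textsc{Solve}(U,r)$ either fails or returns a maximum weight independent set of $G[U]$.
\begin{enumerate}
\item If $U=\emptyset$, return $\emptyset$. Otherwise, if $r=0$, fail.
\item Run the algorithm of Theorem~\ref{thm:mainU} on $U$ for $T(r)$ steps. If it finishes, return its answer.
\item If $G[U]$ is disconnected, call $\textsc{Solve}(C,r)$ for each component $C$. Return the union of the answers, or fail if some call fails.
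\item Otherwise call $\textsc{Solve}(U\setminus N[v],r-1)$ for each $v\in U$, and fail if all calls fail. If not, choose one successful $v$, with answer $S$, and call $\textsc{Solve}(U\setminus\{v\},r)$. Fail if this call fails. Otherwise return the heavier of its answer and $S\cup\{v\}$.
\end{enumerate}
Every returned set is optimal. We show by induction on $|U|$ that the procedure succeeds when $s(U)<2^r$. Let $U\neq\emptyset$, so that $r\geq1$. If $s(U)=1+f_K(U)$, then step 2 succeeds. If $G[U]$ is disconnected, then step 3 succeeds by Lemma~\ref{lem:halve}(a). In the remaining case, some $v$ is successful in step 4 by Lemma~\ref{lem:halve}(b). Whichever successful $v$ is chosen, the last call succeeds by Lemma~\ref{lem:halve}(a).

Consider one call together with its descendants that have the same parameter $r$. Their nonempty sets are distinct and form a laminar family, so there are $O(n)$ of these calls. Each of them makes at most $n$ calls with parameter $r-1$. The total time is therefore $n^{O(r)}T(r)$. We run $\textsc{Solve}(V,r)$ for $r=1,2,\dots$ until it succeeds, which happens for some $r\leq1+\log_2s(V)$.
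\end{proof}

As an illustration, suppose that $G$ has Boolean-width at most $\beta$~\cite{BTV}, where $\beta\geq1$. Then $V$ is the set of leaves of a subcubic tree in which the cut of every edge has a cover by at most $2^\beta$ pairs. Recursing on cuts that split the current set in a ratio between $1:2$ and $2:1$ gives $s(V)\leq2^{O(\beta\log n)}$. So the algorithm runs in time $n^{O(\beta\log n)}$ times a polynomial, without being given the tree.

\section{Extension to \qvertexcover}\label{sec:hyper}

In a hypergraph, including a vertex no longer restricts the other vertices to a face. This property returns if we add variables for the subsets of hyperedges.

Let $H=([n],E)$ be a $q$-uniform hypergraph, $q\geq2$. A set is independent if it contains no hyperedge. Let $\cM$ be a family of nonempty independent sets that is closed under taking nonempty subsets, and that contains all singletons and all $(q-1)$-subsets of hyperedges. For an independent set $I$, define $y^I\in\{0,1\}^{\cM}$ by setting $y^I_T=1$ exactly when $T\subseteq I$. Let $P(H,\cM)$ be the convex hull of these points.

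\begin{theorem}
Given $H$, $\cM$ and a rational linear function, one can find an independent set $I$ such that $y^I$ maximizes this function over $P(H,\cM)$. The running time is polynomial in the input length and the number of facets of $P(H,\cM)$.
\end{theorem}
\begin{proof}
Let $\cM_j=\{T\in\cM\mid T\subseteq[j]\}$. Let $X_j$ consist of the points $y^I$ with $I\subseteq[j]$, restricted to the coordinates $\cM_j$. The points with $I\in\cM_j$ form a triangular matrix with unit diagonal. Together with $y^\emptyset=0$ they are therefore affinely independent.

Both branches keep the coordinates in $\cM_{j-1}$. The branch $j\notin I$ has $Z=\emptyset$ and sets all new coordinates to $0$. The branch $j\in I$ has
\[
Z=\{e\setminus\{j\}\mid e\in E,\ j\in e\subseteq[j]\}.
\]
It sets $y_{\{j\}}=1$, and $y_T=y_{T\setminus\{j\}}$ for the other new coordinates. So the sets $X_j$ form a tower.

The polytope $P_j$ is isomorphic to the face of $P(H,\cM)$ on which $y_{\{v\}}=0$ for all $v>j$. A face has at most as many facets as the polytope itself. Now apply Theorem~\ref{thm:tower} with $K_j=[0,1]^{\cM_j}$.
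\end{proof}

For $q=2$ and $\cM$ the family of singletons, $P(H,\cM)$ is the stable set polytope. For $E=\emptyset$ the theorem covers binary polynomial optimization. For example, a quadratic 0/1 program can be solved in time polynomial in the input length and the number of facets of the Boolean quadric polytope of its interaction graph.

\section{Hardness Results}\label{sec:neg}

\subsection{Two knapsack constraints}

We use the standard encoding of an equation and a cardinality constraint by two knapsack constraints; see, e.g.,~\cite{MC}.

\begin{proof}[Proof of Theorem~\ref{thm:neg}(i)]
Start from a circuit of NAND gates. For each gate $z=\neg(x\wedge y)$, introduce four Boolean variables $p_{00},p_{01},p_{10},p_{11}$ and the equations
\[
p_{00}+p_{01}+p_{10}+p_{11}=1,\quad p_{10}+p_{11}+\bar x=1,\quad p_{01}+p_{11}+\bar y=1,\quad p_{11}+z=1.
\]
Require the output to equal $1$, and add $v+\bar v=1$ for each of the $k$ variables $v$. Regard the $n=2k$ literals as items. Reading the equations as digits in base $n+1$ gives positive integers $a_1,\dots,a_n,b$. No carries occur, so the sets $S$ with $a(S)=b$ correspond bijectively to the satisfying inputs of the circuit. All these sets have size $k$.

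Put $M=b+\sum_ia_i$, and maximize $\sigma(x):=\sum_ix_i$ over $x\in\{0,1\}^n$ subject to
\[
\sum_i(M+a_i)x_i\leq kM+b,\qquad\sum_i(M-a_i)x_i\leq kM-b.
\]
All sets of size at most $k-1$ are feasible, and no set of size more than $k$ is feasible. A set $S$ of size $k$ is feasible exactly when $a(S)=b$.

If the circuit is unsatisfiable, the integer hull is $Q=\{x\in[0,1]^n\mid\sigma(x)\leq k-1\}$, which has at most $2n+1$ facets. Take an algorithm as in the first assertion and run it for the time that it needs on $2n+1$ facets. The circuit is unsatisfiable exactly when the algorithm stops within this time with value $k-1$. This proves the first assertion.

Now suppose that there is exactly one solution $S$. We claim that the integer hull is described by the $3n$ inequalities
\[
0\leq x\leq1,\qquad\sigma(x)-x_i\leq k-1\quad(i\in S),\qquad\sigma(x)+x_i\leq k\quad(i\notin S).
\]
They hold on $Q$ and at the characteristic vector $\chi^S$. Conversely, let $x$ satisfy them and put $t=\sigma(x)-(k-1)$. If $t\leq0$, then $x\in Q$. Otherwise $t\leq x_i\leq1$ for $i\in S$, and $0\leq x_i\leq1-t$ for $i\notin S$. So $x-t\chi^S$ lies in $[0,1-t]^n$ and has coordinate sum $(1-t)(k-1)$. Hence $x\in t\chi^S+(1-t)Q$, which proves the claim.

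A polynomial-time algorithm for the promise problem would thus decide satisfiability of circuits with at most one satisfying input. This implies $\mathrm{NP}=\mathrm{RP}$~\cite{VV}.
\end{proof}

\subsection{Recognizing small extended formulations}

\begin{lemma}\label{lem:gadget}
Given a 3-CNF formula $\varphi$, one can construct in polynomial time a graph $\Gamma$ with two nonadjacent vertices $a,b$ such that:
\begin{enumerate}[(a)]
\item $\Gamma$ has $O(|\varphi|)$ vertices and $O(|V(\Gamma)|)$ edges, and it becomes bipartite when one edge is deleted;
\item $\Gamma$ has an induced $a$--$b$ path of odd length if and only if $\varphi$ is satisfiable.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi$ have $p\geq1$ variables and $r\geq1$ clauses. For each variable $i$ take four vertices $t_i,t_i',s_i,s_i'$. For each value $c\in\{0,1\}$ add the two paths
\[
t_i,\ t_i^{c,1},\ t_i^{c,2},\ t_i'\qquad\text{and}\qquad s_i,\ s_i^{c,1},\ s_i^{c,2},\ s_i',
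\]
and the \emph{cross edges} $t_i^{c,k}s_i^{1-c,k}$ for $k=1,2$. For $i<p$ add the edges $t_i't_{i+1}$ and $s_i's_{i+1}$.

Next take vertices $z_0,\dots,z_r$ and the edge $t_p'z_0$. For each literal of clause $j$, add a \emph{literal vertex} adjacent to $z_{j-1}$ and $z_j$. If this literal is made false by giving variable $i$ the value $c$, join its vertex also to $t_i^{c,2}$ and $s_i^{c,1}$. Finally add the \emph{special edge} $z_rs_p'$. Let $a=t_1$, and let $b$ be a new vertex adjacent only to $s_1$.

Color the vertices $t_i,t_i^{c,2},s_i^{c,1},s_i',z_j,b$ black, and all others white. Only the special edge is monochromatic, so (a) holds. Since $a$ and $b$ are black, an $a$--$b$ path is odd exactly when it uses the special edge.

Given a satisfying assignment, start at $a$ and follow the $t$-paths of the assigned values. Continue to $z_r$ through one true literal of each clause, take the special edge, and return to $b$ along the $s$-paths of the assigned values. This path is odd and induced.

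Conversely, take an odd induced $a$--$b$ path. Deleting the special edge leaves a path $P_a$ that starts at $a$ and a path $P_b$ that starts at $b$. They end at the two ends of the special edge, and no other edge joins them. They reach $t_1$ and $s_1$, respectively. Suppose inductively that $P_a$ has reached $t_i$ and $P_b$ has reached $s_i$, having passed through the earlier variables in order.
\begin{enumerate}
\item Because of the cross edges, the paths continue to $t_i^{c,1}$ and $s_i^{c,1}$ for the same value $c$. Write $\bar c=1-c$.
\item The vertex $s_i^{\bar c,1}$ is adjacent to $s_i\in P_b$, so $P_a$ continues to $t_i^{c,2}$. Every literal vertex made false by the value $c$ now has a neighbor on each path, so it lies on neither.
\item The vertex $t_i^{\bar c,1}$ is adjacent to $t_i\in P_a$, so $P_b$ continues to $s_i^{c,2}$.
\item If $P_a$ moved to $s_i^{\bar c,2}$, it could not go on, because both $s_i^{\bar c,1}$ and $s_i'$ have a neighbor on $P_b$. So $P_a$ continues to $t_i'$. Then $t_i^{\bar c,2}$ has a neighbor on $P_a$, and $P_b$ continues to $s_i'$.
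\item Each of the four vertices $t_i^{\bar c,k},s_i^{\bar c,k}$ now has a neighbor on each path, so it lies on neither. If $i<p$, the paths therefore continue to $t_{i+1}$ and $s_{i+1}$.
\end{enumerate}
This defines a value for every variable. The path $P_b$ ends at $s_p'$, and $P_a$ continues through $z_0$ to $z_r$. All vertices belonging to variables have been used or excluded. Hence $P_a$ passes through a literal vertex of each clause. By step 2, these literals are true.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}(ii)]
We use the following case of \cite[Main Theorem 4]{PP}. There are constants $c>0$ and $D$ such that, for every large $N$, one can construct in polynomial time an $N$-vertex graph $H$ of maximum degree at most $D$ for which every linear or semidefinite extended formulation of $\STAB(H)$ has size at least $\exp(cN)$.

Given a sufficiently large formula $\varphi$, take $N=|\varphi|^{\lceil1/\varepsilon\rceil}$. Obtain $G$ from $H$ by replacing each edge $uv$ with a copy of $\Gamma$, identifying $a$ with $u$ and $b$ with $v$. Then $G$ has $n=O(N|\varphi|)$ vertices, and $cN\geq n^{1-\varepsilon}$.

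\emph{Suppose that $\varphi$ is satisfiable.} Then $G$ has an induced subgraph in which each edge $uv$ of $H$ is replaced by a path $u,y_1,\dots,y_{2k},v$. Consider the face of $\STAB(G)$ on which all other vertices vanish and $x_{y_{2i-1}}+x_{y_{2i}}=1$ for all $i$ along each such path.

An independent set in this face that contains $u$ also contains $y_2,\dots,y_{2k}$ with even indices, and so omits $v$. Conversely, every independent set of $H$ extends to this face: take the $y_i$ with even index if $u$ is chosen, and those with odd index otherwise. Thus $\STAB(H)$ is a projection of a face of $\STAB(G)$. Every extended formulation of $\STAB(G)$ therefore has size at least $\exp(n^{1-\varepsilon})$.

\emph{Suppose that $\varphi$ is unsatisfiable.} Every independent set of $\Gamma$ omits an end of the special edge. So $\STAB(\Gamma)$ is the convex hull of the stable set polytopes of two bipartite graphs. These are described by edge inequalities and bounds, so $\STAB(\Gamma)$ has an extended formulation of size $O(|V(\Gamma)|)$ by~\cite{Balas}. To obtain size $O(n)$ for $G$, it suffices to show that a point $x\in[0,1]^{V(G)}$ lies in $\STAB(G)$ whenever its restriction to each copy lies in $\STAB(\Gamma)$.

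For each copy, choose a distribution on its independent sets with marginals $x$ that maximizes the probability of containing both $a$ and $b$. Assume that its support has sets $S,S'$ with $S\cap\{a,b\}=\{a\}$ and $S'\cap\{a,b\}=\{b\}$. Let $C$ be the component of $a$ in $\Gamma[S\triangle S']$. A shortest $a$--$b$ path in $C$ would be induced, and it would be odd because it alternates between $S$ and $S'$. So $b\notin C$ by Lemma~\ref{lem:gadget}. The sets $S\triangle C$ and $S'\triangle C$ are independent, and the second contains both $a$ and $b$. Moving equal mass from $S,S'$ to these two sets preserves the marginals, which contradicts maximality.

Hence, in each copy, one of the events ``$a$ is chosen'' and ``$b$ is chosen'' implies the other. They therefore have the same joint law as the events $\theta<x_a$ and $\theta<x_b$, for $\theta$ uniform in $[0,1]$. Draw a single $\theta$ and choose the vertices $v$ of $H$ with $\theta<x_v$. Complete each copy according to its distribution, conditioned on the choices at $a$ and $b$. The result is a random independent set of $G$ with marginals $x$.
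\end{proof}

\subsection{Approximate linear programs}

The LP of~\cite{BFPS} uses extra variables. The following variant shows that they are not the source of its advantage over algorithms. It combines the greedy coloring of~\cite{FJ} with the usual dual analysis of greedy set cover~\cite{Chvatal}. Let $H_n=1+\frac12+\dots+\frac1n$.

\begin{proposition}
For every graph, the bounds $0\leq x\leq1$ and one further valid inequality approximate weighted \independentset within a factor $2\sqrt{nH_n}$.
\end{proposition}
\begin{proof}
Partition $V$ into $I_1,I_2,\dots$, where $I_j$ is a largest independent set among the vertices not yet used. Put $a_v=1/|I_j|$ for $v\in I_j$. Order any independent set $S$ by the indices of the classes of its vertices. The $i$-th vertex from the end lies in a class of size at least $i$. So $a\cdot x\leq H_n$ is valid.

Let $x$ be feasible for the LP, let $\alpha$ be the maximum weight of an independent set, and let $t=\sqrt{n/H_n}$. There are at most $n/t$ classes of size more than $t$, and each contributes at most $\alpha$ to $w\cdot x$. The remaining coordinates of $x$ sum to at most $tH_n$, and each weight is at most $\alpha$. Thus $w\cdot x\leq(n/t+tH_n)\alpha=2\sqrt{nH_n}\,\alpha$.
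\end{proof}

By~\cite{Zuckerman}, no polynomial-time algorithm matches this factor unless P $=$ NP. So Theorem~\ref{thm:main} has no analogue for approximate LPs that preserves every approximation factor.

\section{Discussion of related problems}\label{sec:discussion}

The main question left open is whether \vertexcover can be solved in time polynomial, or quasi-polynomial, in the extension complexity of $\STAB(G)$. By Theorem~\ref{thm:neg}(ii), a polynomial-time algorithm of this kind cannot work by constructing an exact formulation, unless P $=$ NP. That theorem does not rule out an algorithm which, like ours, discovers only what the given objective requires. Our method stops short because it proves the validity of one facet at a time, whereas a general formulation represents exponentially many facets at once.

Our hypothesis also requires the LP to be exact for all nonnegative weights. The lower bounds of~\cite{BFPS} hold already for 0/1 weights, and we do not know whether exactness for these weights is enough for an algorithm.

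Finally, Section~\ref{sec:hyper} counts the facets of a lifted polytope. For \qvertexcover with $q\geq3$, it is open whether polynomially many facets in the vertex variables alone imply a polynomial-time algorithm. This case lies between graphs, where the implication holds, and two knapsack constraints, where it fails unless P $=$ NP.

\end{document}
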